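\documentclass{amsart}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Sharp Convergence of Block Kaczmarz and Block Gossip]{A Nearer Horizon: Sharp Convergence of Block Kaczmarz and Block Gossip Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

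\begin{abstract}
Block gossip protocols for average consensus are instances of the block randomized Kaczmarz method. Haddock, Jarman, and Yap proved that this method converges linearly up to a horizon, for any matrix and any covering of its rows by blocks. Under the same hypotheses, we improve both the horizon and the rate. We bound the limiting variance of the iterates by the squared residual times a constant that depends on neither the dimension nor the smallest nonzero singular value $\sigma$. For single unit rows, the classical horizon $\norm{\ve e}^2/\sigma^2$ about the least-squares solution becomes $\norm{\ve e}^2/\max\{1,\sigma^2\}$. For row pavings of ill-conditioned matrices, we determine the worst-case horizon exactly. We also show that the exponent of convergence on ill-conditioned systems is nearly twice the known one, and we find the worst-case time constant for pavings to within half an iteration. Applications to gossip with exact and with faulty communication are given.
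\end{abstract}

\maketitle

\section{Introduction}

Suppose that each node of a network holds a number, and that every node must learn the mean of these numbers by talking only to its neighbours. This is the \emph{average consensus} problem. \emph{Gossip} protocols solve it by repeatedly waking a random set of edges and letting the nodes joined by those edges average their values. The set may be a single edge or a matching~\cite{boyd}, a path~\cite{path}, or a clique~\cite{clique}. Two numbers describe how well such a protocol works: the \emph{rate} at which it forgets the initial values, and the \emph{horizon} at which its error stalls when communication is faulty.

Loizou and Richt\'arik~\cite{LR} recognized these protocols as the block randomized Kaczmarz method applied to the incidence matrix of the network. Haddock, Jarman, and Yap~\cite{HJY}, extending work of Needell and Tropp~\cite{NT}, then bounded the rate and the horizon of that method for rank-deficient systems and overlapping blocks. Their proof, like the classical ones, treats the error at every step as if it lay in the direction that contracts most slowly. But the randomness injected by a block lies in the row space of that block, and such a row space can overlap only slightly with the slow directions. In this paper we use this fact to obtain sharp bounds.

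\subsection{Contributions}

We leave the algorithm and the hypotheses of~\cite{HJY} unchanged and prove the following.
\begin{itemize}
\item We give a new horizon, whose variance term is bounded independently of the smallest singular value and of the dimension. It never exceeds the horizon of~\cite{HJY} and can be smaller by an arbitrarily large factor. For pavings of ill-conditioned matrices it equals the worst case.
\item We give a new rate, whose exponent approaches twice that of~\cite{HJY}, and twice that of the sketch-and-project bound~\cite{GR}, as the system becomes ill-conditioned. An example matches its time constant to within half an iteration.
\item We deduce improved guarantees for block gossip. For communication errors that are redrawn at every step, the horizon no longer involves the connectivity of the network. The same holds for fixed errors that form a circulation, when the blocks are matchings that cover the edges evenly.
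\end{itemize}

\subsection{Organization}

Section~\ref{subsec:notation} fixes notation, Section~\ref{subsec:main} states the results, and Section~\ref{subsec:related} compares them with earlier work. The main theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:sampling} specializes it to gossip protocols, and Section~\ref{sec:inconsistent} treats faulty communication. Section~\ref{sec:examples} constructs the examples that prove optimality.

\subsection{Notation and Definitions}\label{subsec:notation}

Throughout, $\ve A\in\mathbb R^{m\times n}$ is nonzero and of any rank, with rows $\ve a_i^\top$, row space $\cR=\im(\ve A^\top)$, and smallest nonzero singular value $\sigma$. We write $\ve A_\tau$ and $\ve b_\tau$ for the rows of $\ve A$ and the entries of $\ve b$ indexed by $\tau\subseteq[m]$. The symbols $\dagger$, $\preceq$, and $\norm{\cdot}$ denote the pseudoinverse, the semidefinite order, and the Euclidean or spectral norm.

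\begin{definition}[\cite{HJY}]
Let $0<\alpha\le\beta$. A \emph{$(d,\alpha,\beta,r,R)$ row covering} of $\ve A$ is a list $T$ of $d$ subsets of $[m]$, called blocks, with two properties. First, for each $\tau\in T$ all nonzero eigenvalues of $\ve A_\tau\ve A_\tau^\top$ lie in $[\alpha,\beta]$. Second, the number of blocks containing a given row has minimum $r\ge1$ and maximum $R$. We call $T$ a \emph{paving} if $R=1$.
\end{definition}

A block may be listed more than once, and sums over $T$ count multiplicity. We put
\[
\kappa=\frac{\beta R}{\alpha r}\ge 1,\qquad \ve P_\tau=\ve A_\tau^\dagger\ve A_\tau,\qquad \ve S=\sum_{\tau\in T}\ve P_\tau ,
\]
and let $\theta$ be the smallest nonzero eigenvalue of $\ve S$. The matrix $\ve P_\tau$ is the orthogonal projector onto the row space of $\ve A_\tau$.

\begin{definition}
The \emph{leverage bounds} of $T$ are the largest $\ell_-$ and the smallest $\ell$ such that
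\[
\ell_-\ve P_\tau\preceq \ve P_\tau\ve S^\dagger\ve P_\tau\preceq \ell\,\ve P_\tau\qquad\text{for all }\tau\in T.
\]
\end{definition}

These quantities impose no new assumption. We show in Lemma~\ref{lem:leverage} that every covering satisfies
\begin{equation}\label{eq:params}
\theta\ge\frac{r\sigma^2}{\beta},\qquad \ell\le\frac1\theta,\qquad \ell\le\frac{\beta}{\beta+(r-1)\alpha}\le1 .
\end{equation}

Finally, $\cG=(\mathcal V,\mathcal E)$ denotes a connected simple graph on $n\ge2$ nodes, with signed edge-node incidence matrix $\ve Q$, Laplacian $\ve L=\ve Q^\top\ve Q$, and algebraic connectivity $a(\cG)$, the smallest nonzero eigenvalue of $\ve L$. Blocks of rows of $\ve Q$ are sets of edges.

\subsection{Main Results}\label{subsec:main}

The \emph{block gossip method} starts from node values $\ve c_0=\ve c$. At each step it draws $\tau$ uniformly from $T$, independently of the past, and replaces the values on each connected component of the subgraph formed by $\tau$ with their mean. The target is $\ve c^*=\frac1n\ve 1\ve 1^\top\ve c$. The guarantee of~\cite[Corollary 1.3]{HJY} has rate constant $1-ra(\cG)/(\beta d)$. On poorly connected networks, ours has nearly twice the exponent.

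\begin{corollary}\label{cor:gossip}
If $T$ is a $(d,\alpha,\beta,r,R)$ row covering of $\ve Q$, then block gossip satisfies
\[
\E\norm{\ve c_k-\ve c^*}^2\le 3\left(1-\frac{2r\,a(\cG)}{d\,(\beta+r\,a(\cG))}\right)^k\norm{\ve c-\ve c^*}^2 .
\]
\begin{enumerate}
\item If the blocks are independent edge sets, the rate constant may be taken to be $1-\frac{2ra(\cG)}{d(2+a(\cG))}$.
\item If the blocks are cliques on $q$ nodes, it may be taken to be $1-\frac{2ra(\cG)}{d(q+a(\cG))}$.
\item If the blocks are paths, one may take $\beta=4$.
\item If every component of every block has at most $q$ nodes, one may take $\beta=q$.
\end{enumerate}
\end{corollary}

The corollary follows from a theorem on the \emph{block randomized Kaczmarz method}. Given $\ve b\in\mathbb R^m$ and $\ve x_0\in\mathbb R^n$, this method draws blocks $\tau(1),\tau(2),\dots$ independently and uniformly from $T$ and sets
\begin{equation}\label{eq:BK}
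\ve x_k=\ve x_{k-1}+\ve A_{\tau(k)}^\dagger\big(\ve b_{\tau(k)}-\ve A_{\tau(k)}\ve x_{k-1}\big).
\end{equation}
As in~\cite{HJY}, fix any reference vector $\ve x_{\ve e}\in\mathbb R^n$ and let
\[
\ve e=\ve A\ve x_{\ve e}-\ve b,\qquad \ve x^*=(\ve I-\ve A^\dagger\ve A)\ve x_0+\ve A^\dagger\ve A\ve x_{\ve e},\qquad \ve e^*=(\ve A\ve A^\dagger-\ve I)\ve b .
\]
Thus $\ve A\ve x^*-\ve b=\ve e$, the vector $\ve e^*$ is the least-squares residual, and $\norm{\ve e}^2=\norm{\ve e-\ve e^*}^2+\norm{\ve e^*}^2$. The main case is $\ve e=\ve e^*$, in which $\ve x^*$ is the least-squares solution nearest to $\ve x_0$. The bound that we improve is~\cite[Theorem 1.4]{HJY}:
\begin{equation}\label{eq:HJY}
\E\norm{\ve x_j-\ve x^*}^2\le\left(1-\frac{r\sigma^2}{\beta d}\right)^j\norm{\ve x_0-\ve x^*}^2+\frac{\kappa}{\sigma^2}\norm{\ve e}^2 .
\end{equation}
Our rate is given by
\begin{equation}\label{eq:rate}
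\gamma=\frac{2\theta}{d\,(1+\ell\theta)},\qquad \rho_j=\min\left\{\Big(1-\frac\theta d\Big)^j,\ 3(1-\gamma)^j\right\},
\end{equation}
and our horizon by the nondecreasing function
\begin{equation}\label{eq:H}
H(t)=\max_{1/\kappa\le y\le1}\left\{\frac1{\sigma^2}\Big(\norm{\ve e-\ve e^*}+\sqrt{(1-y)(\kappa y-1)}\,\norm{\ve e^*}\Big)^2+\frac{t\,y}{\alpha}\norm{\ve e^*}^2\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $T$ be a $(d,\alpha,\beta,r,R)$ row covering of $\ve A$, and put $H=H(\ell R)$. For every $j\ge0$, the iterates~\eqref{eq:BK} satisfy
\begin{equation}\label{eq:main}
\Big(\E\norm{\ve x_j-\ve x^*}^2\Big)^{1/2}\le\sqrt{\rho_j}\,\Big(\norm{\ve x_0-\ve x^*}+\sqrt H\Big)+\sqrt H .
\end{equation}
The limit of $\E\norm{\ve x_j-\ve x^*}^2$ as $j\to\infty$ exists and is at most $H$. Moreover,
\begin{equation}\label{eq:compare}
\gamma\ge\max\left\{\frac{r\sigma^2}{\beta d},\ \frac{2r\sigma^2}{(\beta+r\sigma^2)\,d}\right\}\qquad\text{and}\qquad H\le\frac{\kappa}{\sigma^2}\norm{\ve e}^2 .
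\end{equation}
If $\ve e=\ve e^*$, then
\begin{equation}\label{eq:LS}
H\le\left(\frac{(\kappa-1)^2}{4\kappa\,\sigma^2}+\frac{\ell R}{\alpha}\right)\norm{\ve e^*}^2,\qquad\text{and}\qquad H\le\frac{\norm{\ve e^*}^2}{\max\{\alpha,\sigma^2\}}\quad\text{when }\kappa=1 .
\end{equation}
\end{theorem}

The next theorem shows that the horizon and the rate are sharp.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Fix $0<\sigma^2\le\alpha\le\beta$, integers $1\le r\le R$, and the values of $\norm{\ve e-\ve e^*}$ and $\norm{\ve e^*}$. Let $H_{\rm worst}$ be the supremum of $\lim_j\E\norm{\ve x_j-\ve x^*}^2$ over all systems and coverings with these parameters, of any size and with any number of blocks. If $R=1$ or $\kappa=1$, then
\[
H_{\rm worst}=H(1).
\]
In every case, $H(1)\le H_{\rm worst}\le H(1)+(\kappa-1)\norm{\ve e^*}^2/\alpha$.
\item Fix $d\ge2$ and $0<\sigma^2<\beta$. There are a consistent system with smallest singular value $\sigma$, a $(d,\beta,\beta,1,1)$ paving, and a vector $\ve x_0\ne\ve x^*$ for which $\ve e=\ve 0$, $\gamma=2\sigma^2/((\beta+\sigma^2)d)$, and
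\[
\E\norm{\ve x_j-\ve x^*}^2\ge(1-\gamma')^j\norm{\ve x_0-\ve x^*}^2\quad\text{for all }j\ge 0,\qquad\text{where }\frac1{\gamma'}=\frac1\gamma-\frac12 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\ve e=\ve e^*$, the ratio of our horizon to that of~\eqref{eq:HJY} is at most
\[
\frac14\Big(1-\frac1\kappa\Big)^2+\frac{r\sigma^2}{\beta}.
\]
As $\sigma\to0$ the gain is therefore at least a factor of four in the limit, and it is unbounded when $\kappa=1$. The case $\kappa=1$ includes the ordinary randomized Kaczmarz method with unit rows, pavings by blocks with orthonormal rows, and gossip over the colour classes of a proper edge colouring.
\end{remark}

\begin{remark}
For $\ve e=\ve 0$, inequality~\eqref{eq:main} reads $\E\norm{\ve x_j-\ve x^*}^2\le\rho_j\norm{\ve x_0-\ve x^*}^2$ and implies~\eqref{eq:HJY} for every $j$. For $\ve e\ne\ve 0$, squaring~\eqref{eq:main} produces a cross term, so~\eqref{eq:HJY} can be the smaller bound at a given finite $j$.
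\end{remark}

\subsection{Related Work}\label{subsec:related}

We describe the closest results that we know and the ideas that we borrow.

\textbf{Average consensus and gossip protocols.} Boyd et al.~\cite{boyd} bounded the mean square error of gossip through the spectral gap of the expected update, which is $\theta/d$ in our notation. The same quantity governs the analyses of block protocols in~\cite{path,LR}. Consensus with noise added at the nodes is studied in~\cite{XBK,JO}, where the limiting disagreement depends on the whole network. Our errors enter through the active edges, as in~\cite{HJY}. Closer to our results is the work of Carli et al.~\cite{CFFZ} on quantized pairwise gossip, whose limiting error per node has a bound independent of the topology.

\textbf{Horizons for randomized Kaczmarz.} After Strohmer and Vershynin~\cite{SV} analyzed consistent systems, Needell~\cite{Needell} proved convergence to a horizon, and Zouzias and Freris~\cite{ZF} brought the horizon to the form $\norm{\ve e}^2/\sigma^2$. Block versions appear in~\cite{NT,HJY}. Bergou et al.~\cite{Bergou} optimized the reference point and arrived at $\norm{\ve e^*}^2/\sigma^2$. The factor $\sigma^{-2}$ is unavoidable for noise in the range of $\ve A$, which moves the solution itself. Theorem~\ref{thm:main} shows how much less the orthogonal part $\ve e^*$ costs.

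Goldshlager, Hu, and Lin~\cite{GHL}, building on~\cite{EGW}, identified the limiting mean of the block method as a weighted least-squares solution. We use their device of centring the iteration at that point. They bound the squared bias by $(\kappa_W-1)\norm{\ve e^*}^2/\sigma^2$, where $\kappa_W$ is the condition number of the weight matrix, and their variance estimates contain inverse powers of $\theta$. For single rows, Wang, Agaskar, and Lu~\cite{WAL} express the limiting error exactly through a linear system of order $n^2$. In the stochastic gradient literature, the stationary covariance is bounded by a multiple of the identity~\cite{JainMC}. That argument also avoids $\sigma$, but it pays the dimension times a uniform noise level, whereas~\eqref{eq:LS} has no dimensional factor.

\textbf{Rates for randomized Kaczmarz.} In the sketch-and-project theory~\cite{GR,RT}, the mean square error is bounded by $(1-\theta/d)^j$ and the squared error of the mean by $(1-\theta/d)^{2j}$. Theorem~\ref{thm:main} shows that the second exponent is asymptotically the correct one for the mean square as well, as $\theta\to0$. Entezari and Banerjee~\cite{EB} have studied asymptotic refinements of the first bound through the spectral radius of the second-moment operator. Our bound is nonasymptotic and needs only the covering parameters. Derezi\'nski and Dong~\cite{DD1,DD2} obtain condition-free rates of a different kind, namely sublinear bounds on the residual of a consistent system.

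Our potential function, a combination of $\ve S^\dagger$ and $\ve I$, has precedents. A quadratic form of this kind appears in the polynomial bounds of Berthier, Bach, and Gaillard~\cite[Theorem 1]{BBG} for noiseless stochastic gradient descent. The product $d\ell$ is a uniform version of a parameter used to design accelerated methods~\cite{JainAcc,GHRS}. We apply the potential to the entire sum of second moments, which controls the horizon and the linear rate together, and we bound $\ell$ for every covering.

\section{Convergence of Block Randomized Kaczmarz}\label{sec:proof}

The proof of Theorem~\ref{thm:main} rests on four lemmas. The first verifies~\eqref{eq:params}, the second bounds products of random projections, the third bounds the variance of the iterates, and the fourth bounds their bias.

\begin{lemma}\label{lem:leverage}
The matrix $\ve S$ has range $\cR$, and~\eqref{eq:params} holds. Consequently $\ell R\le\kappa$, and $\ell R\le1$ if $R=1$ or $\kappa=1$.
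\end{lemma}

\begin{proof}
By the definition of a covering, $\alpha\ve P_\tau\preceq\ve A_\tau^\top\ve A_\tau\preceq\beta\ve P_\tau$. Summing over $T$ gives $\ve S\succeq\frac r\beta\ve A^\top\ve A$. Each $\ve P_\tau$ has its range in $\cR$, so $\ve S$ has range $\cR$ and $\theta\ge r\sigma^2/\beta$. Also $\ell\le\norm{\ve S^\dagger}=1/\theta$.

Fix an entry $\tau$ of the list $T$. Each row in $\tau$ belongs to at least $r-1$ of the other entries $\tau'$, so
\[
\ve S-\ve P_\tau\succeq\frac1\beta\sum_{\tau'}\ve A_{\tau'}^\top\ve A_{\tau'}\succeq\frac{r-1}{\beta}\ve A_\tau^\top\ve A_\tau\succeq\frac{(r-1)\alpha}{\beta}\ve P_\tau .
\]
Hence $\ve P_\tau\preceq c\,\ve S$ with $c=\beta/(\beta+(r-1)\alpha)$. For $\ve B=(\ve S^\dagger)^{1/2}\ve P_\tau$ we obtain $\norm{\ve P_\tau\ve S^\dagger\ve P_\tau}=\norm{\ve B^\top\ve B}=\norm{\ve B\ve B^\top}\le c$, which gives $\ell\le c$. The last claims follow from $c\le1$ and $c\le\beta/(r\alpha)$.
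\end{proof}

From now on we regard $\ve P_\tau$ and $\ve S$ as operators on $\cR$, where $\ve S$ is invertible. For a symmetric operator $\ve X$ on $\cR$ and a uniformly random block $\tau$, define
\[
\cT(\ve X)=\E\big[(\ve I-\ve P_\tau)\ve X(\ve I-\ve P_\tau)\big],\qquad \ve X_k=\cT^k(\ve I),\qquad \ve F_t=\frac d2\big(\ve S^{-1}+t\,\ve I\big)\quad(t\in\mathbb R).
\]
The map $\cT$ is linear and preserves the order $\preceq$. Since $\E\ve P_\tau=\ve S/d$, we have
\[
\cT(\ve I)=\ve I-\E\ve P_\tau,\qquad \cT(\ve S^{-1})=\ve S^{-1}-\frac2d\ve I+\E\big[\ve P_\tau\ve S^{-1}\ve P_\tau\big],
\]
and therefore
\begin{equation}\label{eq:identity}
\ve F_t-\cT(\ve F_t)=\ve I+\frac d2\,\E\big[t\,\ve P_\tau-\ve P_\tau\ve S^{-1}\ve P_\tau\big].
\end{equation}

\begin{lemma}\label{lem:green}
The series $\ve G=\sum_{k\ge0}\ve X_k$ converges, and
\[
\ve F_{\ell_-}\preceq\ve G\preceq\ve F_\ell,\qquad \ve X_j\preceq\rho_j\ve I\quad\text{for all }j\ge0 .
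\]
\end{lemma}

\begin{proof}
From $\ve 0\preceq\cT(\ve I)\preceq(1-\theta/d)\ve I$ we get $\ve 0\preceq\ve X_{k+1}\preceq\ve X_k\preceq(1-\theta/d)^k\ve I$. Every symmetric $\ve X$ satisfies $-\norm{\ve X}\ve X_k\preceq\cT^k(\ve X)\preceq\norm{\ve X}\ve X_k$, so $\cT^k(\ve X)\to\ve 0$ geometrically. Thus $\ve G$ is well defined, and by telescoping,
\[
\ve F_t=\sum_{k\ge0}\cT^k\big(\ve F_t-\cT(\ve F_t)\big).
\]
The right side of~\eqref{eq:identity} is $\succeq\ve I$ for $t=\ell$ and $\preceq\ve I$ for $t=\ell_-$. This proves the bounds on $\ve G$.

It remains to prove $\ve X_j\preceq3(1-\gamma)^j\ve I$. Since $\norm{\ve F_\ell}=\frac d2(\theta^{-1}+\ell)=1/\gamma$, we have $\ve I\preceq\ve G\preceq\gamma^{-1}\ve I$. In particular $\gamma\le1$, and
\[
\cT(\ve G)=\ve G-\ve I\preceq(1-\gamma)\ve G .
\]
If $\gamma=1$, then $\ve G=\ve I$, so $\ve X_j=\ve 0$ for $j\ge1$ and we are done. Otherwise let $p=\lfloor1/\gamma\rfloor$, so that $\frac1{p+1}<\gamma\le\frac1p$. The function $s\mapsto ps(1-s)^{p-1}$ increases on $[0,1/p]$, whence
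\begin{equation}\label{eq:third}
(1-\gamma)^{p-1}\ge p\gamma(1-\gamma)^{p-1}\ge\Big(\frac p{p+1}\Big)^p>\frac13 .
\end{equation}
For $j\le p-1$ this gives $\ve X_j\preceq\ve I\preceq3(1-\gamma)^j\ve I$. For $j\ge p$, note that $p\,\ve X_{p-1}\preceq\ve G$ because the $\ve X_k$ decrease. Applying $\cT^{j-p+1}$ and using~\eqref{eq:third}, we conclude that
\[
\ve X_j\preceq\frac{(1-\gamma)^{j-p+1}}{p}\,\ve G\preceq\frac{(1-\gamma)^j}{p\gamma(1-\gamma)^{p-1}}\,\ve I\preceq3(1-\gamma)^j\ve I .\qedhere
\]
\end{proof}

The norm of $\ve G$ is of order $d/\theta$. On the row space of any one block, however, Lemma~\ref{lem:green} and the definition of the leverage bounds give
\begin{equation}\label{eq:compress}
d\ell_-\ve P_\tau\preceq\ve P_\tau\ve G\ve P_\tau\preceq d\ell\,\ve P_\tau .
\end{equation}
This is the estimate that removes $\sigma$ from the variance.

\begin{lemma}\label{lem:variance}
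Let $(\tau(k),\ve z_k)$, $k\ge1$, be i.i.d.\ pairs such that $\tau(k)$ is uniform on $T$, $\ve z_k\in\im(\ve P_{\tau(k)})$, $\E\ve z_k=\ve 0$, and $\E\norm{\ve z_k}^2<\infty$. Fix $\ve y_0\in\cR$ and let
\[
\ve y_k=(\ve I-\ve P_{\tau(k)})\ve y_{k-1}+\ve z_k .
\]
Then $\ve y_j=\ve u_j+\ve v_j$, where $\ve u_j$ is the solution of the recursion with all $\ve z_k$ replaced by $\ve 0$, and
\[
\E\norm{\ve u_j}^2=\ve y_0^\top\ve X_j\ve y_0\le\rho_j\norm{\ve y_0}^2,\qquad \E\ve v_j=\ve 0 .
\]
The sequence $\E\norm{\ve v_j}^2$ is nondecreasing, and its limit $V$ satisfies
\[
d\ell_-\,\E\norm{\ve z_1}^2\le V\le d\ell\,\E\norm{\ve z_1}^2 .
\]
\end{lemma}

\begin{proof}
Put $\ve\Pi_k=(\ve I-\ve P_{\tau(j)})\cdots(\ve I-\ve P_{\tau(k+1)})$ for $0\le k<j$, and $\ve\Pi_j=\ve I$. Then $\ve u_j=\ve\Pi_0\ve y_0$ and $\ve v_j=\sum_{k=1}^j\ve\Pi_k\ve z_k$. By independence, $\E[\ve\Pi_k^\top\ve\Pi_k]=\ve X_{j-k}$. The claim on $\ve u_j$ now follows from Lemma~\ref{lem:green}.

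The vector $\ve z_k$ has mean zero and is independent of all later pairs. Those pairs determine $\ve\Pi_k$, and also $\ve\Pi_{k'}\ve z_{k'}$ for $k'>k$. Hence $\E\ve v_j=\ve 0$, the cross terms in $\E\norm{\ve v_j}^2$ vanish, and
\[
\E\norm{\ve v_j}^2=\sum_{i=0}^{j-1}\E\big[\ve z_1^\top\ve X_i\ve z_1\big].
\]
These sums increase to $V=\E[\ve z_1^\top\ve G\ve z_1]$. Since $\ve z_1=\ve P_{\tau(1)}\ve z_1$, the bounds on $V$ follow from~\eqref{eq:compress}.
\end{proof}

To bring~\eqref{eq:BK} into this form we centre it as in~\cite{GHL}. Let $\bar{\ve x}$ be the unique point of $\ve x_0+\cR$ with $\sum_\tau\ve A_\tau^\dagger\ve A_\tau\bar{\ve x}=\sum_\tau\ve A_\tau^\dagger\ve b_\tau$. It exists by Lemma~\ref{lem:leverage}. Its residual $\bar{\ve e}=\ve A\bar{\ve x}-\ve b$ satisfies
\begin{equation}\label{eq:centre}
\sum_{\tau\in T}\ve A_\tau^\dagger\bar{\ve e}_\tau=\ve 0 .
\end{equation}
The last lemma bounds the bias and the size of the noise jointly. Its main step is the standard argument for the Kantorovich inequality.

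\begin{lemma}\label{lem:bias}
There is a number $y\in[1/\kappa,1]$ such that
\[
\norm{\bar{\ve e}-\ve e^*}^2\le(1-y)(\kappa y-1)\norm{\ve e^*}^2\qquad\text{and}\qquad\sum_{\tau\in T}\norm{\ve A_\tau^\dagger\bar{\ve e}_\tau}^2\le\frac{R\,y}{\alpha}\norm{\ve e^*}^2 .
\]
\end{lemma}

\begin{proof}
Let $\ve M_\tau=(\ve A_\tau\ve A_\tau^\top)^\dagger+\beta^{-1}(\ve I-\ve A_\tau\ve A_\tau^\dagger)$. The second term accounts for rank-deficient blocks. The singular value decomposition of $\ve A_\tau$ shows that
\[
\beta^{-1}\ve I\preceq\ve M_\tau\preceq\alpha^{-1}\ve I,\qquad \ve A_\tau^\dagger=\ve A_\tau^\top\ve M_\tau,\qquad(\ve A_\tau^\dagger)^\top\ve A_\tau^\dagger\preceq\ve M_\tau .
\]
Define $\ve W=\sum_\tau\ve I_\tau^\top\ve M_\tau\ve I_\tau$, where $\ve I_\tau$ consists of the rows of the $m\times m$ identity indexed by $\tau$. Put $w_-=r/\beta$ and $w_+=R/\alpha=\kappa w_-$. Then $w_-\ve I\preceq\ve W\preceq w_+\ve I$, equation~\eqref{eq:centre} says that $\ve A^\top\ve W\bar{\ve e}=\ve 0$, and
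\[
\sum_{\tau\in T}\norm{\ve A_\tau^\dagger\bar{\ve e}_\tau}^2\le s:=\bar{\ve e}^\top\ve W\bar{\ve e}.
\]
The vector $\bar{\ve e}-\ve e^*$ lies in $\im(\ve A)$, so it is orthogonal to both $\ve W\bar{\ve e}$ and $\ve e^*$. In particular $s=\langle\ve W\bar{\ve e},\ve e^*\rangle$. If $\ve e^*=\ve 0$, then $s=0$ and $\bar{\ve e}=\ve 0$, and $y=1$ will do.

Otherwise define $y$ by $s=w_+y\norm{\ve e^*}^2$, which gives the second inequality. By Cauchy--Schwarz, $\norm{\ve W\bar{\ve e}}\ge w_+y\norm{\ve e^*}$. Since $(w_+\ve I-\ve W)(\ve W-w_-\ve I)\succeq\ve 0$,
\[
w_-w_+\norm{\bar{\ve e}}^2\le(w_-+w_+)s-\norm{\ve W\bar{\ve e}}^2\le w_-w_+\big((1+\kappa)y-\kappa y^2\big)\norm{\ve e^*}^2 .
\]
Therefore $\norm{\bar{\ve e}-\ve e^*}^2=\norm{\bar{\ve e}}^2-\norm{\ve e^*}^2\le(1-y)(\kappa y-1)\norm{\ve e^*}^2$. The left side is nonnegative, which forces $y\in[1/\kappa,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
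Put $\ve y_k=\ve x_k-\bar{\ve x}$ and $\ve z_k=-\ve A_{\tau(k)}^\dagger\bar{\ve e}_{\tau(k)}$. Then $\ve y_0\in\cR$, the iteration~\eqref{eq:BK} becomes $\ve y_k=(\ve I-\ve P_{\tau(k)})\ve y_{k-1}+\ve z_k$, and $\E\ve z_k=\ve 0$ by~\eqref{eq:centre}. So Lemma~\ref{lem:variance} applies, and
\begin{equation}\label{eq:V}
\ell_-\sum_{\tau\in T}\norm{\ve A_\tau^\dagger\bar{\ve e}_\tau}^2\le V\le\ell\sum_{\tau\in T}\norm{\ve A_\tau^\dagger\bar{\ve e}_\tau}^2 .
\end{equation}
Write $\ve x_j-\ve x^*=\ve u_j+(\bar{\ve x}-\ve x^*+\ve v_j)$. As $\E\ve v_j=\ve 0$, the second summand has mean square $\norm{\bar{\ve x}-\ve x^*}^2+\E\norm{\ve v_j}^2$. Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\Big(\E\norm{\ve x_j-\ve x^*}^2\Big)^{1/2}\le\sqrt{\rho_j}\norm{\ve x_0-\bar{\ve x}}+\Big(\norm{\bar{\ve x}-\ve x^*}^2+V\Big)^{1/2}.
\end{equation}
Since $\ve u_j\to\ve 0$ in mean square, we also have
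\begin{equation}\label{eq:limit}
\lim_{j\to\infty}\E\norm{\ve x_j-\ve x^*}^2=\norm{\bar{\ve x}-\ve x^*}^2+V .
\end{equation}
Now $\bar{\ve x}-\ve x^*\in\cR$ and $\ve A(\bar{\ve x}-\ve x^*)=\bar{\ve e}-\ve e$, so
\[
\sigma\norm{\bar{\ve x}-\ve x^*}\le\norm{\ve e-\ve e^*}+\norm{\bar{\ve e}-\ve e^*}.
\]
Together with~\eqref{eq:V} and Lemma~\ref{lem:bias}, this yields $\norm{\bar{\ve x}-\ve x^*}^2+V\le H$. In particular $\norm{\ve x_0-\bar{\ve x}}\le\norm{\ve x_0-\ve x^*}+\sqrt H$, and~\eqref{eq:main} follows from~\eqref{eq:mink}.

We turn to~\eqref{eq:compare}. The two bounds on $\gamma=2/(d(\theta^{-1}+\ell))$ follow from $\theta\ge r\sigma^2/\beta$, combined with $\ell\le1/\theta$ and with $\ell\le1$ respectively. For $y\in[1/\kappa,1]$ we have $\kappa y-1\le\kappa-1$, so by Cauchy--Schwarz,
\[
\Big(\norm{\ve e-\ve e^*}+\sqrt{(1-y)(\kappa y-1)}\norm{\ve e^*}\Big)^2\le\kappa\Big(\norm{\ve e-\ve e^*}^2+(1-y)\norm{\ve e^*}^2\Big).
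\]
By~\eqref{eq:params}, $\ell R/\alpha\le\kappa/\sigma^2$. Inserting both estimates in~\eqref{eq:H} gives $H\le\kappa\norm{\ve e}^2/\sigma^2$.

Finally, let $\ve e=\ve e^*$. The first bound in~\eqref{eq:LS} holds because $y\le1$ and $(1-y)(\kappa y-1)\le(\kappa-1)^2/(4\kappa)$. If $\kappa=1$, then $\ell R/\alpha\le1/\alpha$ by Lemma~\ref{lem:leverage} and $\ell R/\alpha\le1/\sigma^2$ as above. This gives the second bound.
\end{proof}

\begin{remark}
The proofs of Lemmas~\ref{lem:green} and~\ref{lem:variance} use the law of $\tau$ only through $\E\ve P_\tau=\ve S/d$. They therefore hold for any positive sampling probabilities if we define $\ve S=d\,\E\ve P_\tau$. For example, suppose that $\ve A$ has no zero row and that row $i$ is drawn with probability $\norm{\ve a_i}^2/\norm{\ve A}_F^2$, as in~\cite{SV}. About the least-squares solution, the noise $-e_i^*\ve a_i/\norm{\ve a_i}^2$ has mean zero and mean square $\norm{\ve e^*}^2/\norm{\ve A}_F^2$. Also $\ve S/d=\ve A^\top\ve A/\norm{\ve A}_F^2$. Hence, for $\ve e=\ve e^*$,
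\[
\lim_{j\to\infty}\E\norm{\ve x_j-\ve x^*}^2\le\max_i\frac{\ve a_i^\top(\ve A^\top\ve A)^\dagger\ve a_i}{\norm{\ve a_i}^2}\,\norm{\ve e^*}^2\le\frac{\norm{\ve e^*}^2}{\max\{\sigma^2,\ \min_i\norm{\ve a_i}^2\}} .
\]
This sharpens the horizon $\norm{\ve e^*}^2/\sigma^2$ of~\cite{ZF,Bergou}.
\end{remark}

\section{Block Gossip Sampling}\label{sec:sampling}

We now prove Corollary~\ref{cor:gossip}. The matrix $\ve I-\ve Q_\tau^\dagger\ve Q_\tau$ is the orthogonal projector onto the vectors that are constant on each component of $\tau$. Block gossip is therefore the iteration~\eqref{eq:BK} with $\ve A=\ve Q$, $\ve b=\ve 0$, and $\ve x_0=\ve c$, as observed in~\cite{LR}. Taking $\ve x_{\ve e}=\ve 0$ gives $\ve x^*=\ve c^*$ and $H=0$, and we have $\sigma^2=a(\cG)$. The displayed bound of the corollary follows from~\eqref{eq:main} and~\eqref{eq:compare}. For the four special cases, recall that $\ve Q_\tau\ve Q_\tau^\top$ has the same nonzero eigenvalues as the Laplacian $\ve Q_\tau^\top\ve Q_\tau$ of the block.

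\subsection{Independent edge sets and cliques}\label{subsec:cliques}

The Laplacian of a clique on $q$ nodes is $q\ve I-\ve 1\ve 1^\top$, whose only nonzero eigenvalue is $q$. Suppose that every block is a union of node-disjoint cliques on $q$ nodes. Independent edge sets are the case $q=2$. We may then take $\alpha=\beta=q$, and~\eqref{eq:params} gives $\ell\le1/r$. Hence
\[
\frac1\gamma\le\frac d2\Big(\frac{q}{r\,a(\cG)}+\frac1r\Big)=\frac{d\,(q+a(\cG))}{2r\,a(\cG)},
\]
which proves parts (1) and (2). If in addition $r=R$, then $\kappa=1$.

\subsection{Paths and arbitrary subgraphs}

Laplacian eigenvalues are at most twice the maximum degree, which gives $\beta=4$ for paths. Adding edges increases a Laplacian in the semidefinite order, so a component with at most $q$ nodes has eigenvalues at most $q$. This proves parts (3) and (4) and completes the proof of Corollary~\ref{cor:gossip}.

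\begin{remark}
In~\cite{HJY}, the constant $4$ is also stated for cliques, on the ground that a clique and a spanning path of it produce the same update. The spanning paths need not cover $\mathcal E$, however, so $r$ and the algebraic connectivity must be recomputed for their union. Without this, a complete graph on $n\ge5$ nodes taken as a single block would have the negative rate constant $1-n/4$. After the recomputation, part (3) applies to cliques too.
\end{remark}

\subsection{Single edges}\label{subsec:edges}

In \emph{pairwise gossip} the blocks are the single edges, so $\ve S=\ve L/2$. If $\ve q^\top$ is the row of $\ve Q$ for the edge $\tau$, then $\ve P_\tau\ve S^\dagger\ve P_\tau=(\ve q^\top\ve L^\dagger\ve q)\ve P_\tau$. Thus $\ell_-$ and $\ell$ are the smallest and largest effective resistances of an edge. These resistances sum to $\tr(\ve Q\ve L^\dagger\ve Q^\top)=n-1$. On an edge-transitive graph they are all equal, and so
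\[
\ell_-=\ell=\frac{n-1}{|\mathcal E|}.
\]

\section{Inconsistent Consensus Models}\label{sec:inconsistent}

We revisit the two models of faulty communication from~\cite[Section 4]{HJY}.

\subsection{Constant edge communication error}

Here a fixed vector $\ve m\in\mathbb R^{|\mathcal E|}$ of edge errors enters every update:
\begin{equation}\label{eq:noisy}
\ve c_k=\ve c_{k-1}+\ve Q_{\tau(k)}^\dagger\big(\ve m_{\tau(k)}-\ve Q_{\tau(k)}\ve c_{k-1}\big).
\end{equation}
Split $\ve m$ into its gradient part $\ve m_{\rm g}=\ve Q\ve Q^\dagger\ve m$ and its circulation part $\ve m_{\rm c}=\ve m-\ve m_{\rm g}$. The horizon in~\cite[Corollary 4.1]{HJY} is $\kappa\norm{\ve m}^2/a(\cG)$, which treats the two parts alike.

\begin{corollary}\label{cor:constant}
The iterates~\eqref{eq:noisy} satisfy the conclusions of Theorem~\ref{thm:main} with $\ve x^*=\ve c^*$, $\sigma^2=a(\cG)$, $\norm{\ve e-\ve e^*}=\norm{\ve m_{\rm g}}$, and $\norm{\ve e^*}=\norm{\ve m_{\rm c}}$. If every block is a union of node-disjoint cliques on $q$ nodes and $r=R$, then
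\[
\norm{\ve Q^\dagger\ve m}^2\le\lim_{k\to\infty}\E\norm{\ve c_k-\ve c^*}^2\le\norm{\ve Q^\dagger\ve m}^2+\frac1q\norm{\ve m_{\rm c}}^2 .
\]
For pairwise gossip on an edge-transitive graph,
\[
\lim_{k\to\infty}\E\norm{\ve c_k-\ve c^*}^2=\norm{\ve Q^\dagger\ve m}^2+\frac{n-1}{2|\mathcal E|}\norm{\ve m_{\rm c}}^2 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\ve A=\ve Q$, $\ve b=\ve m$, and $\ve x_{\ve e}=\ve 0$, so that $\ve e=-\ve m$ and $\ve e^*=-\ve m_{\rm c}$. In the two special cases $\kappa=1$, so Lemma~\ref{lem:bias} gives $\bar{\ve e}=\ve e^*$, and hence $\bar{\ve x}-\ve c^*=\ve Q^\dagger\ve m$. By~\eqref{eq:limit} the limit is $\norm{\ve Q^\dagger\ve m}^2+V$. From~\eqref{eq:V}, Lemma~\ref{lem:bias}, and $\ell R\le1$ we get $0\le V\le\norm{\ve m_{\rm c}}^2/q$. For pairwise gossip the sum in~\eqref{eq:V} equals $\norm{\ve m_{\rm c}}^2/2$, and Section~\ref{subsec:edges} supplies $\ell_-$ and $\ell$.
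\end{proof}

For example, let $\cG$ be the cycle on $n$ nodes and let $\ve m$ be a circulation. The horizon of~\cite{HJY} for pairwise gossip is $\norm{\ve m}^2/(2-2\cos(2\pi/n))\sim n^2\norm{\ve m}^2/(4\pi^2)$. The true limit is $\frac{n-1}{2n}\norm{\ve m}^2$.

\subsection{Randomly varying edge communication error}

When the errors are centred and redrawn at every step there is no bias, and $\sigma$ leaves the horizon for every covering.

\begin{proposition}\label{prop:random}
Let $T$ be a $(d,\alpha,\beta,r,R)$ row covering of $\ve A$, and let $\ve b\in\im(\ve A)$. Let $\ve e_1,\ve e_2,\dots$ be i.i.d.\ vectors with mean zero and covariance $\ve\Sigma$, independent of the blocks. Run~\eqref{eq:BK} with $\ve b+\ve e_k$ in place of $\ve b$ at step $k$, and put $\ve x^*=(\ve I-\ve A^\dagger\ve A)\ve x_0+\ve A^\dagger\ve b$. Then for every $j\ge0$,
\[
\E\norm{\ve x_j-\ve x^*}^2\le\rho_j\norm{\ve x_0-\ve x^*}^2+\frac{\ell R}{\alpha}\tr(\ve\Sigma).
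\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:variance} with $\ve y_k=\ve x_k-\ve x^*$ and $\ve z_k=\ve A_{\tau(k)}^\dagger(\ve e_k)_{\tau(k)}$. We have
\[
d\,\E\norm{\ve z_1}^2\le\frac1\alpha\sum_{\tau\in T}\E\norm{(\ve e_1)_\tau}^2\le\frac R\alpha\tr(\ve\Sigma).
\]
Conditionally on all the blocks, $\ve u_j$ is fixed and $\ve v_j$ has mean zero. Hence $\E\norm{\ve y_j}^2=\E\norm{\ve u_j}^2+\E\norm{\ve v_j}^2$, and the claim follows.
\end{proof}

The horizon in~\cite[Proposition 4.2]{HJY} is $\frac{\beta}{r\sigma^2}\cdot\frac R\alpha\tr(\ve\Sigma)$. By~\eqref{eq:params}, Proposition~\ref{prop:random} implies that result for every $j$, and it replaces the factor $\beta/(r\sigma^2)$ by $\min\{1,\beta/(r\sigma^2)\}$.

\begin{corollary}
Suppose that the error in~\eqref{eq:noisy} is redrawn at each step, independently of the past and of the blocks, from a fixed law with mean zero and covariance $\ve\Sigma$. Then on every connected graph,
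\[
\E\norm{\ve c_k-\ve c^*}^2\le\rho_k\norm{\ve c-\ve c^*}^2+\frac R\alpha\tr(\ve\Sigma).
\]
\end{corollary}

\begin{proof}
Take $\ve A=\ve Q$ and $\ve b=\ve 0$ in Proposition~\ref{prop:random}, and use $\ell\le1$.
\end{proof}

\section{Extremal Examples}\label{sec:examples}

We prove the two parts of Theorem~\ref{thm:sharp} and then explain why some restriction on $\sigma$ is needed there.

\subsection{The horizon}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(1)]
The upper bounds follow from Theorem~\ref{thm:main}, the bounds on $\ell R$ in Lemma~\ref{lem:leverage}, and the inequality $H(\kappa)\le H(1)+(\kappa-1)\norm{\ve e^*}^2/\alpha$. It remains to show that $H_{\rm worst}\ge H(1)$.

Let $\xi$ and $\eta$ be the prescribed values of $\norm{\ve e-\ve e^*}$ and $\norm{\ve e^*}$, and let $y$ attain the maximum that defines $H(1)$. Since $1\le1/y\le\kappa$, we can choose $\varphi\in[0,\pi/2]$ with $\cos^2\varphi+\kappa\sin^2\varphi=1/y$. Then
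\begin{equation}\label{eq:angle}
1-y=y(\kappa-1)\sin^2\varphi,\qquad\kappa y-1=y(\kappa-1)\cos^2\varphi .
\end{equation}

\emph{The system.} Fix $N\ge2$. Let $\ve J_1$ and $\ve J_2$ be the coordinate projectors of $\mathbb R^{2N}$ onto the first and last $N$ coordinates. Define the unit vectors
\[
\ve f_i=N^{-1/2}\ve J_i\ve 1\quad(i=1,2),\qquad\ve f=\cos\varphi\,\ve f_1+\sin\varphi\,\ve f_2,\qquad\ve g=-\sin\varphi\,\ve f_1+\cos\varphi\,\ve f_2 .
\]
Let $\ve A$ be the positive semidefinite square root of
\[
\ve K=\sigma^2\ve g\ve g^\top+\frac{N\alpha-\sigma^2\sin^2\varphi}{N-1}\big(\ve J_1-\ve f_1\ve f_1^\top\big)+\frac{N\beta-\sigma^2\cos^2\varphi}{N-1}\big(\ve J_2-\ve f_2\ve f_2^\top\big).
\]
This is a spectral decomposition, and both fractions are at least $\sigma^2$ because $\sigma^2\le\alpha\le\beta$. So the kernel of $\ve A$ is spanned by $\ve f$, its smallest nonzero singular value is $\sigma$, and $\ve A\ve g=\sigma\ve g$. The diagonal of $\ve K$ shows that $\norm{\ve a_i}^2=\alpha$ for $i\le N$ and $\norm{\ve a_i}^2=\beta$ for $i>N$.

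Let $T$ consist of the singletons $\{i\}$, listed $R$ times if $i\le N$ and $r$ times if $i>N$. This is a covering with the prescribed parameters. No block is repeated when $R=1$. Take $\ve b=-\eta\ve f$ and $\ve x_{\ve e}=-(\xi/\sigma)\ve g$. Then $\ve e^*=\eta\ve f$ and $\ve e=\eta\ve f-\xi\ve g$, as required.

\emph{The bias.} The matrix in the proof of Lemma~\ref{lem:bias} is $\ve W=\frac R\alpha(\ve J_1+\kappa^{-1}\ve J_2)$. Since $\ve A^\top\ve W\bar{\ve e}=\ve 0$, the vector $\ve W\bar{\ve e}$ is a multiple of $\ve f$. Also $\langle\bar{\ve e},\ve f\rangle=\eta$. These two conditions and~\eqref{eq:angle} give
\[
\bar{\ve e}=\eta y\,(\cos\varphi\,\ve f_1+\kappa\sin\varphi\,\ve f_2)=\eta\ve f+\eta\sqrt{(1-y)(\kappa y-1)}\,\ve g,\qquad\ve W\bar{\ve e}=\frac{R\,y\,\eta}{\alpha}\ve f .
\]
As $\bar{\ve x}-\ve x^*=\ve A^\dagger(\bar{\ve e}-\ve e)$, it follows that
\[
\norm{\bar{\ve x}-\ve x^*}^2=\frac1{\sigma^2}\Big(\xi+\eta\sqrt{(1-y)(\kappa y-1)}\Big)^2 .
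\]

\emph{The variance.} The blocks are single nonzero rows, so
\[
\sum_{\tau\in T}\norm{\ve A_\tau^\dagger\bar{\ve e}_\tau}^2=\bar{\ve e}^\top\ve W\bar{\ve e}=\frac{R\,y\,\eta^2}{\alpha}.
\]
Since $\ve S=\ve A^\top\ve W\ve A$, the matrix $\ve W^{1/2}\ve A\ve S^\dagger\ve A^\top\ve W^{1/2}$ is the orthogonal projector onto $\im(\ve W^{1/2}\ve A)$. It therefore equals $\ve I-\ve h\ve h^\top$, where $\ve h$ is the unit vector along $\ve W^{-1/2}\ve f$. This vector is constant on each half of the coordinates, so $h_i^2\le1/N$. Because $W_{ii}\norm{\ve a_i}^2\in\{r,R\}$, we obtain
\[
\ell_-=\min_i\frac{\ve a_i^\top\ve S^\dagger\ve a_i}{\norm{\ve a_i}^2}=\min_i\frac{1-h_i^2}{W_{ii}\norm{\ve a_i}^2}\ge\frac{1-1/N}{R}.
\]
By~\eqref{eq:V}, $V\ge(1-1/N)\,y\eta^2/\alpha$. So the limit~\eqref{eq:limit} is at least $H(1)-\eta^2/(N\alpha)$. Let $N\to\infty$.
\end{proof}

\subsection{The rate}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(2)]
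Let $\ve A$ be the positive definite square root of the $d\times d$ matrix $\sigma^2\ve I+(\beta-\sigma^2)\ve 1\ve 1^\top$. Let the blocks be its $d$ rows, and take $\ve b=\ve x_{\ve e}=\ve 0$, so that $\ve x^*=\ve 0$. Every row has squared norm $\beta$, and hence $\ve S=\ve A^2/\beta$. This matrix has the eigenvalue $\theta=\sigma^2/\beta<1$ on $\ve 1^\perp$ and the eigenvalue $\Lambda=d-(d-1)\theta>1$ on $\ve 1$.

Since $\ve A\ve S^{-1}\ve A^\top=\beta\ve I$, we have $\ve P_\tau\ve S^{-1}\ve P_\tau=\ve P_\tau$ for every block. Thus $\ell=1$, the value of $\gamma$ is as stated, and
\[
\gamma'=\frac{2\theta}{d+(d-1)\theta}<1 .
\]
Let $\ve F=\ve F_t$ with $t=1-2/\Lambda$. Identity~\eqref{eq:identity} becomes
\[
\ve F-\cT(\ve F)=\ve I-\ve S/\Lambda .
\]
On $\ve 1$, the right side vanishes, while $\ve F$ has the eigenvalue $\frac d2(1-1/\Lambda)>0$. On $\ve 1^\perp$, the right side has the eigenvalue $d(1-\theta)/\Lambda$, while $\ve F$ has its largest eigenvalue
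\[
\norm{\ve F}=\frac d2\Big(\frac1\theta+1-\frac2\Lambda\Big)=\frac{d\,(1-\theta)\big(d+(d-1)\theta\big)}{2\theta\Lambda}=\frac1{\gamma'}\cdot\frac{d(1-\theta)}{\Lambda}.
\]
Therefore $\ve F-\cT(\ve F)\preceq\gamma'\ve F$. Iterating gives
\[
\norm{\ve F}\ve X_j\succeq\cT^j(\ve F)\succeq(1-\gamma')^j\ve F .
\]
For any nonzero $\ve x_0\perp\ve 1$ we conclude that $\E\norm{\ve x_j}^2=\ve x_0^\top\ve X_j\ve x_0\ge(1-\gamma')^j\norm{\ve x_0}^2$.
\end{proof}

\subsection{Well-conditioned systems}

Suppose that $\ve A$ has unit rows and $\ve A^\top\ve A=\sigma^2\ve I$, so that $\sigma^2=m/n\ge1$. Let the blocks be the single rows. Then $\ve S=\sigma^2\ve I$, so $\ve X_j=(1-\sigma^2/m)^j\ve I$ and $\ell_-=\ell=1/\sigma^2$. By~\eqref{eq:V} and~\eqref{eq:limit}, the limiting mean square distance to the least-squares solution is exactly $\norm{\ve e^*}^2/\sigma^2$. On these systems the rate and the horizon of~\eqref{eq:HJY} are attained, and they coincide with ours. In particular, both branches of the bound $\norm{\ve e^*}^2/\max\{\alpha,\sigma^2\}$ in~\eqref{eq:LS} are needed.

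\section{Conclusions}

We have sharpened both terms in the convergence theorem of~\cite{HJY} for the block randomized Kaczmarz method. Both improvements come from one estimate, Lemma~\ref{lem:green}, for the summed second moments of a product of random projections. The norm of that sum gives the rate, and its restriction to the row space of a block gives the variance. For block gossip on poorly connected networks, the result nearly halves the guaranteed time constant. It also shows that poor connectivity can amplify the bias caused by edge errors but not the fluctuation about that bias.

Two gaps remain. The worst-case horizon is determined here when $\sigma^2\le\alpha$ and either $R=1$ or $\kappa=1$. We do not know its exact value for general overlapping coverings, or in general when $\sigma^2>\alpha$. For pavings with $\sigma^2<\beta$, the worst-case time constant is determined only to within half an iteration.

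\begin{thebibliography}{99}

\bibitem{path}
F.~B\'en\'ezit, A.~G. Dimakis, P.~Thiran, and M.~Vetterli.
Order-optimal consensus through randomized path averaging.
\emph{IEEE Trans. Inform. Theory}, 56(10):5150--5167, 2010.

\bibitem{Bergou}
E.~H. Bergou, S.~Boucherouite, A.~Dutta, X.~Li, and A.~Ma.
Where have all the Kaczmarz iterates gone?
arXiv:2510.08563, 2025.

\bibitem{BBG}
R.~Berthier, F.~Bach, and P.~Gaillard.
Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model.
In \emph{Adv. Neural Inf. Process. Syst.}, 2020. arXiv:2006.08212.

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms.
\emph{IEEE Trans. Inform. Theory}, 52(6):2508--2530, 2006.

\bibitem{CFFZ}
R.~Carli, F.~Fagnani, P.~Frasca, and S.~Zampieri.
Gossip consensus algorithms via quantized communication.
arXiv:0907.0748, 2009.

\bibitem{DD1}
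M.~Derezi\'nski and X.~Dong.
Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size.
arXiv:2604.09909, 2026.

\bibitem{DD2}
M.~Derezi\'nski and X.~Dong.
How AI settled the complexity of the oldest SGD algorithm.
arXiv:2606.29593, 2026.

\bibitem{EB}
A.~Entezari and A.~Banerjee.
Preprint on asymptotic performance bounds for randomized iterative methods, 2025. Cited from memory.

\bibitem{EGW}
E.~N. Epperly, G.~Goldshlager, and R.~J. Webber.
Randomized Kaczmarz with tail averaging.
arXiv:2411.19877, 2024.

\bibitem{GHL}
G.~Goldshlager, J.~Hu, and L.~Lin.
Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing.
arXiv:2502.00882, 2025.

\bibitem{GHRS}
R.~M. Gower, F.~Hanzely, P.~Richt\'arik, and S.~U. Stich.
Accelerated stochastic matrix inversion: General theory and speeding up BFGS rules for faster second-order optimization.
In \emph{Adv. Neural Inf. Process. Syst.}, 2018.

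\bibitem{GR}
R.~M. Gower and P.~Richt\'arik.
Randomized iterative methods for linear systems.
\emph{SIAM J. Matrix Anal. Appl.}, 36(4):1660--1690, 2015.

\bibitem{HJY}
J.~Haddock, B.~Jarman, and C.~Yap.
Paving the way for consensus: Convergence of block gossip algorithms.
arXiv:2110.14609, 2021.

\bibitem{JO}
A.~Jadbabaie and A.~Olshevsky.
Scaling laws for consensus protocols subject to noise.
arXiv:1508.00036, 2015.

\bibitem{JainMC}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and A.~Sidford.
A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares).
In \emph{Proc. FSTTCS}, 2017.

\bibitem{JainAcc}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford.
Accelerating stochastic gradient descent for least squares regression.
In \emph{Proc. Conf. on Learning Theory}, 2018.

\bibitem{clique}
Y.~Liu, B.~Li, B.~D.~O. Anderson, and G.~Shi.
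Clique gossiping.
\emph{IEEE/ACM Trans. Netw.}, 27(6):2418--2431, 2019.

\bibitem{LR}
N.~Loizou and P.~Richt\'arik.
Revisiting randomized gossip algorithms: General framework, convergence rates and novel block and accelerated protocols.
arXiv:1905.08645, 2019.

\bibitem{Needell}
D.~Needell.
Randomized Kaczmarz solver for noisy linear systems.
\emph{BIT}, 50(2):395--403, 2010.

\bibitem{NT}
D.~Needell and J.~A. Tropp.
Paved with good intentions: Analysis of a randomized block Kaczmarz method.
\emph{Linear Algebra Appl.}, 441:199--221, 2014.

\bibitem{RT}
P.~Richt\'arik and M.~Tak\'a\v{c}.
Stochastic reformulations of linear systems: Algorithms and convergence theory.
arXiv:1706.01108, 2017.

\bibitem{SV}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
\emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{WAL}
C.~Wang, A.~Agaskar, and Y.~M. Lu.
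Randomized Kaczmarz algorithm for inconsistent linear systems: An exact MSE analysis.
arXiv:1502.00190, 2015.

\bibitem{XBK}
L.~Xiao, S.~Boyd, and S.-J. Kim.
Distributed average consensus with least-mean-square deviation.
\emph{J. Parallel Distrib. Comput.}, 67(1):33--46, 2007.

\bibitem{ZF}
A.~Zouzias and N.~M. Freris.
Randomized extended Kaczmarz for solving least squares.
\emph{SIAM J. Matrix Anal. Appl.}, 34(2):773--793, 2013.

\end{thebibliography}

\end{document}
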